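\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Quasi-Covert Cyber Attacks Without Model Knowledge:\\
When Secret Parameters Fail to Protect a Multi-Agent System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-covert attack splits a multi-agent system (MAS) along a cut of its communication graph and hides the split by simulating the missing agents. It appears to need their model, which has motivated detectors with secret parameters. We show that for three classes of noisy networks the model is not needed. An adversary who controls the cut and first listens for $\tau$ steps can keep the two sides apart forever, while the law of everything that either side ever observes stays within total variation $o(1)$ of its attack-free law as $\tau\to\infty$. The detectors may know the true model and have unlimited memory. The first class consists of linear Gaussian networks of unknown order, with noise on every cut message, that are stable up to a publicly known synchronous motion. The second consists of finite-state networks of unknown size, event-triggered or not, with positive transition and emission probabilities. The third consists of smooth parametric families that can be estimated at the usual rate and whose Fisher information obeys a law of large numbers with a power rate. This law of large numbers cannot be dropped. We give an event-triggered detector, with two random secret parameters and bounded Fisher information per step, that with high probability exposes any change made to a finite-alphabet link at time $\tau$ by time $\tau(\log\tau)^{O(1)}$.
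\end{abstract}

\section{Introduction}
Agents in a multi-agent system (MAS) know one another only through their communication links. An adversary who controls these links can replace real agents by simulated ones. For a single feedback loop this is the covert attack \cite{smith}. Taheri, Khorasani, Shames and Meskin \cite{taheri} developed a network version, the \textit{quasi-covert attack}, in which the healthy agents are connected to a virtual copy of the attacked ones. These attacks are usually classified as requiring model knowledge in addition to read and write access \cite{teixeira}.

This suggests a defense based on secret dynamics \cite{aux,moving}. In \cite{taheri} the agents run an event-triggered detector whose fixed parameters are assumed to be unknown to the adversary. Noise and uncertainty are left there for future work. With noise, the premise of this defense becomes a real question. The adversary can estimate the secret but never finds it exactly, and the defender has unlimited time to notice the error. Can fixed secret parameters protect a cut?

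Existing results suggest that they can. Learning-based attacks on noisy linear plants were studied in \cite{khojasteh}. For forgeries generated from an estimate whose error never increases, the listening time was shown in \cite{rangi} to scale linearly with the desired deception time. A related linear law for Markov decision processes appears in \cite{rani}. The model-free covert attack of \cite{mattos} assumes noise-free linear dynamics and leaves statistical detectors open. Sign-flip attacks \cite{guo} rely on a symmetry of the noise. In cryptography, a secret of finitely many bits can be learned well enough for impersonation \cite{naor}, and for countably many candidate models this extends to an infinite horizon by merging of opinions \cite{bd}. That argument does not apply to real parameters. An error of order $t^{-1/2}$ costs a divergence of order $1/t$ at step $t$, and these costs are not summable.

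This paper makes three contributions. First, we construct a quasi-covert attack that uses no knowledge of the parameters and lasts forever. Under a regularity condition, it is undetectable in total variation on \textit{both} sides of the cut, with an error that vanishes as the listening time grows (Theorem~\ref{th:main}). Unlike stealthiness measured by a divergence rate \cite{bai}, this bounds the advantage of every test on the whole infinite record. Second, we verify the condition for the linear Gaussian, finite-state and smooth networks of Definitions~\ref{def:smooth}--\ref{def:finite} (Theorem~\ref{th:classes}). Third, we show that a smooth secret can protect a finite-alphabet link if its Fisher information does not average out. Very sparse events achieve this, with a detection time that is optimal up to a factor $\tau^{o(1)}$ (Theorem~\ref{th:defense}).

The attack does not try to remove its estimation error. It records a short statistic of the real messages of one side. It then steers the forged messages for the other side so that they nearly reproduce this statistic, although they answer different inputs. The forgery thereby inherits the correct dependence on the secret.

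Regenerating data from an approximately sufficient Gaussian statistic goes back to Le Cam \cite{lecam}. The closest statistical work is sample amplification \cite{amp1,amp2}, which treats one batch of independent samples, and our release step is a sequential relative of data fission \cite{fission}. What is new here is to do this causally, in two coupled feedback loops, with an error that is summable over infinite time.

\section{Preliminaries}

\subsection{Distances Between Laws}
Let $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\Hel^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $\TV\le\Hel$. The letters $c,C$ denote positive constants that may change between occurrences. If $d\nu\propto e^f d\mu$, then
\begin{equation}\label{e:tilt}
\Hel^2(\mu,\nu)\le\int f^2e^{f^+}d\mu,\qquad f^+=\max(f,0).
\end{equation}
Indeed, $|e^{f/2}-1|\le|f|e^{f^+/2}/2$, and normalizing $e^{f/2}$ in $L^2(\mu)$ at most doubles its distance from $1$.

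Let $\mu,\nu$ be laws of a random sequence, with one-step kernels $\mu_t,\nu_t$. If $\TV(\mu_t,\nu_t)\le\epsilon_t$ on every path, coupling gives $\TV(\mu,\nu)\le\sum_t\epsilon_t$. We also need a form of the Hellinger process bound of \cite{kls}.

\begin{lem}\label{lem:hel}
Let $S=\sum_t\Hel^2(\mu_t,\nu_t)$, a function of the path. For every event $A$ and $x>0$,
$$\mu(A\cap\{S\le x\})\le\nu(A)+\sqrt x.$$
In particular, $\TV(\mu,\nu)\le\sqrt x+\mu(S>x)$.
\end{lem}

\begin{proof}
Assume $x<1$. Let $\nu'$ use $\nu_t$ when the partial sum of $S$ through $t$ is at most $x$, and $\mu_t$ otherwise. Then $\nu'$ and $\nu$ agree on subsets of $\{S\le x\}$. On a finite horizon, $\int\sqrt{d\mu\,d\nu'}$ is the expectation of $\prod_t(1-\Hel^2(\mu_t,\nu'_t)/2)$ under the kernels proportional to $\sqrt{d\mu_t\,d\nu'_t}$. This product is at least $1-x/2$. Hence $\TV(\mu,\nu')\le\sqrt x$ on every finite horizon, and so on the infinite one.
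\end{proof}

\subsection{Model of the MAS and of a Cut}
Partition the agents into \textit{sides} $a=1,2$, and put $\bar a=3-a$. The \textit{cut} consists of all links between the sides. At each time $t=1,2,\dots$, side $a$ draws its internal variables and a message $y^a_t$, which comprises everything that it sends across the cut. It then receives a message attributed to side $\bar a$. Silence counts as a message, and all spaces are standard Borel.

The \textit{transcript} $Z^a$ lists the messages sent and received by side $a$, as pairs ordered by apparent sender. The \textit{view} of side $a$ consists of $Z^a$ and all its internal variables. The draws of a side depend only on its own past view and on randomness independent of everything else. Plants, observers, controllers, detector modules and private watermarks are all part of a side. Secrets are fixed parameters of its dynamics. Without an attack $Z^1=Z^2$, and the law $\PP$ of this transcript is called \textit{nominal}.

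\section{Problem Formulation}

\subsection{Cyber Attacks on a Cut}
\begin{assumption}\label{as:cut}
The adversary reads every message on the cut, and from time $\tau+1$ on it may replace each of them. It acts causally, has private randomness, and observes nothing else.
\end{assumption}

\begin{lem}\label{lem:filter}
There are kernels $P^a_t$, not depending on the adversary, with the following property. Given all that the adversary has seen or drawn before time $t$, the real messages $y^1_t,y^2_t$ are independent with laws $P^a_t(\cdot\mid Z^a_{<t})$. Moreover, the total variation between the attacked and nominal views of a side equals that between its attacked and nominal transcripts.
\end{lem}

\begin{proof}
Given the adversary's data, the internal histories of the two sides are independent, and the law of that of side $a$ is a fixed function of $Z^a$. This follows by induction: the Bayes update for $y^a_t$ involves only side $a$, and the adversary's draws depend only on variables already conditioned on. Thus the next real message, and the view given the transcript, have conditional laws that do not depend on the adversary.
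\end{proof}

\begin{definition}\label{def:und}
An attack is \textit{$\epsilon$-undetectable} if, for each side, the law of its infinite view is within total variation $\epsilon$ of the nominal law of that view.
\end{definition}

Such an attack changes the probability of any pattern of alarms on a side by at most $\epsilon$. This holds even if the agents of that side pool their data and know all parameters.

\begin{definition}
In the \textit{informed quasi-covert attack}, for $t>\tau$ and $a=1,2$, side $\bar a$ receives an independent draw from $P^a_t(\cdot\mid Z^{\bar a}_{<t})$ in place of $y^a_t$.
\end{definition}

This is the virtual copy of \cite{taheri}, used in both directions because both sides are monitored. It is $0$-undetectable, and the sides evolve independently after time $\tau$. It requires the true kernels.

\subsection{Knowledge of the Adversary}
A \textit{working model} for side $a$ is a triple $(p_t,s_t,\Gamma)$. Here $p_t$ is a law for $y^a_t$, and $s_t(y)\in\R^r$ is a statistic with mean zero and covariance $F_t$ under $p_t$. Both are functions of the transcript before $t$, so they can be evaluated along any transcript. The matrix $\Gamma\succeq0$ is a forecast of the average of $F_t$. For $h\in\R^r$ define the \textit{tilt}
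$$p_{t,h}(dy)\propto e^{h^\top s_t(y)}p_t(dy).$$
Typically $p_t$ is a fitted model, $s_t$ is its score, $F_t$ is its Fisher information, and $h$ is the error of the fit. A \textit{learning rule} measurably maps each finite transcript $z_{\le n}$ to a working model for each side.

\begin{definition}\label{def:reg}
Let $0<\kappa<1/2$ and $\delta=\kappa/200$. A network is \textit{$\kappa$-regular} for a learning rule if there are measurable vectors $h=h^a(z_{\le n})$ and sets $G_\tau$ of transcripts, with $\gamma(\tau)=1-\PP(G_\tau)\to0$, for which the following holds. For $z,z'\in G_\tau$, $a=1,2$, $n\ge\tau$ and $n<t\le2n$, the model learned from $z_{\le n}$ and evaluated along $z'$ satisfies
\begin{itemize}
\item[(R1)] $r\le n^\delta$, $\|\Gamma\|\le n^\delta$ and $|h|\le n^{-1/2+\delta}$;
\item[(R2)] $\int e^{|s_t|/n^\delta}dp_t\le2$ and $\Hel^2(P^a_t,p_{t,h})\le n^{-3/2}$;
\item[(R3)] $\|\sum_{u=n+1}^t(F_u-\Gamma)\|\le n^{1-\kappa}$.
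\end{itemize}
\end{definition}

The adversary knows the rule and $\kappa$, but not $h$. Only probabilities under the nominal law enter this definition.

\subsection{Objectives}
We seek an attack that is $\epsilon$-undetectable and whose forgeries become those of the informed attack. The second requirement matters, since forwarding every message is also undetectable. We then determine networks to which the attack applies, and design a detector that escapes it.

\section{Undetectable Cyber Attacks Without Model Knowledge}

\subsection{Construction of the Attack}
Let $t_0=\tau$ and
$$L_k=\lceil t_k^{1-\kappa/3}\rceil,\quad t_{k+1}=t_k+L_k,\quad\lambda_k=t_k^{1-\kappa/2}.$$
The $k$-th block is $B_k=\{t_k+1,\dots,t_{k+1}\}$. No real message is forwarded after time $\tau$. For each side $a$ and each $k\ge0$, the adversary does the following.

\textit{1) Fit.} At time $t_k$ it learns a working model $\mathcal M^a_k$ for side $a$ from $Z^a_{\le t_k}$, and sets $J=L_k\Gamma+2\lambda_kI$.

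\textit{2) Collect.} During $B_k$ it evaluates $\mathcal M^a_k$ along $Z^a$. At the end of the block it sets $R=J-\sum_{t\in B_k}F_t$, draws $g\sim\N(0,R)$, and stores
\begin{equation}\label{e:collect}
b=g+\sum_{t\in B_k}s_t(y^a_t).
\end{equation}

\textit{3) Release.} During $B_{k+1}$ it evaluates $\mathcal M^a_k$ along $Z^{\bar a}$. At time $t$ it sets $J'=J-F_t$ and delivers to side $\bar a$ a message $y$ drawn from
\begin{equation}\label{e:release}
K(dy)\propto e^{-\frac12(b-s_t(y))^\top J'^{-1}(b-s_t(y))}\,p_t(dy).
\end{equation}
It then replaces $(b,J)$ by $(b-s_t(y),J')$.

During $B_0$ the forgeries are drawn from the law $p_t$ of $\mathcal M^a_0$, evaluated along $Z^{\bar a}$. If some $R$ or $J'$ is not positive definite, the adversary gives up and sends a fixed message thereafter.

\begin{remark}
If $g$ had mean $Rh$, then $b$ would be nearly $\N(Jh,J)$. The lemmas below show that \eqref{e:release} turns such a vector into messages with laws close to $p_{t,h}$, without using $h$. Ignorance of $h$ is paid for only in $g$ and in $B_0$. A block therefore costs about $\lambda_k|h|^2$ instead of $L_k|h|^2$, and this cost is summable.
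\end{remark}

\subsection{Equivalence of Collection and Release}
\begin{lem}\label{lem:step}
Let $s$ have mean zero and covariance $F$ under $p$, with $\int e^{|s|/\sigma}dp\le2$. Let $\lambda\ge16\sigma^2$, $|h|\le\lambda^{-1/2}$, $J'\succeq\lambda I$ and $J=J'+F$. The following laws of $(b,y)$ are within total variation $C\sigma^3\lambda^{-3/2}$, where $C$ is absolute:
\begin{itemize}
\item[(i)] $y\sim p_h$ and $b=s(y)+g$, with $g\sim\N(J'h,J')$ independent of $y$;
\item[(ii)] $b\sim\N(Jh,J)$, and $y$ is drawn from \eqref{e:release}.
\end{itemize}
\end{lem}

\begin{proof}
Under (i), the joint density with respect to $p(dy)\,db$ is proportional to
$$e^{h^\top s}\,e^{h^\top(b-s)}\,e^{-\frac12(b-s)^\top J'^{-1}(b-s)}.$$
The first two factors multiply to $e^{h^\top b}$. Hence the law of $y$ given $b$ is exactly \eqref{e:release}, and it suffices to compare the laws of $b$.

Under (ii), write $b=s'+g$ with an independent $s'\sim\N(Fh,F)$. Since $\sigma|h|\le1/4$, Taylor expansion in $h$ gives, for $s=s(y)$ with $y\sim p_h$,
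\begin{gather*}
|\E s-\E s'|\le C\sigma^3|h|^2,\qquad \E|s|^3+\E|s'|^3\le C\sigma^3,\\
\|\E ss^\top-\E s's'^\top\|_1\le C\sigma^3|h|,
\end{gather*}
where $\|\cdot\|_1$ is the trace norm. For a Borel set $A$, let $\psi(x)=\Pr(x+g\in A)$. Differentiating the Gaussian density bounds the operator norm of the $j$-th derivative of $\psi$ by $C\lambda^{-j/2}$ for $j\le3$. Expanding $\psi$ at zero shows that $|\E\psi(s)-\E\psi(s')|$ is at most
$$C\sigma^3\big(|h|^2\lambda^{-1/2}+|h|\lambda^{-1}+\lambda^{-3/2}\big)\le C\sigma^3\lambda^{-3/2}.$$
\end{proof}

\begin{lem}\label{lem:block}
Consider $L$ steps, each producing a message $y_t$ and a companion message. The companion is drawn independently from a given kernel of the earlier messages. Fix $J,h,\sigma,\lambda$. Let $(p_t,s_t)$ be functions of the earlier messages that satisfy the hypotheses of Lemma~\ref{lem:step} on every path, with $J'=J_t:=J-\sum_{u\le t}F_u$. Then the following joint laws of $b$ and all messages are within total variation $CL\sigma^3\lambda^{-3/2}$:
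\begin{itemize}
\item[(C)] $y_t\sim p_{t,h}$ for all $t$, then $g\sim\N(J_Lh,J_L)$ and $b=g+\sum_ts_t(y_t)$;
\item[(R)] $b\sim\N(Jh,J)$, and the $y_t$ are released from $(b,J)$.
\end{itemize}
\end{lem}

\begin{proof}
For $0\le j\le L$, define a hybrid law. Draw the first $j$ messages from their tilts. Then draw $b_j\sim\N(J_jh,J_j)$, release the remaining messages from $(b_j,J_j)$, and put $b=b_j+\sum_{t\le j}s_t(y_t)$. Hybrid $0$ is (R) and hybrid $L$ is (C). Given the first $j-1$ steps, hybrids $j-1$ and $j$ differ only in the law of $(b_{j-1},y_j)$, where $b_{j-1}=b_j+s_j(y_j)$. These two laws are (ii) and (i) of Lemma~\ref{lem:step}. Sum over $j$.
\end{proof}

\subsection{Undetectability on an Infinite Horizon}
Let $K^a_t$ be the law from which the adversary draws the replacement for $y^a_t$. It is the conditional law of that forgery given the entire past of both sides and of the adversary.

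\begin{theorem}\label{th:main}
Let Assumption~\ref{as:cut} hold, and let the network be $\kappa$-regular for the adversary's learning rule. There is a constant $C$, depending only on $\kappa$, such that the following holds with $\epsilon(\tau)=2\gamma(\tau)+C\tau^{-\kappa/13}$.
\begin{enumerate}
\item The attack is $\epsilon(\tau)$-undetectable.
\item With probability at least $1-\epsilon(\tau)$, for all $t>\tau$ and $a=1,2$,
\begin{equation}\label{e:sever}
\Hel^2\big(K^a_t,\,P^a_t(\cdot\mid Z^{\bar a}_{<t})\big)\le t^{\kappa-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\tau$ is large in terms of $\kappa$. In discussing $\mathcal M^a_k$ we write $n=t_k$, $\sigma=n^\delta$ and $\lambda=\lambda_k$. Then $t_{k+2}\le2n$ and $L_{k+1}-L_k\le3n^{1-2\kappa/3}$. Comparison with a sum over all times gives
\begin{equation}\label{e:sum}
\sum_kt_k^{-x}\le C_x\tau^{\kappa/3-x}\qquad(x>\kappa/3).
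\end{equation}

\textit{Step 1: an ideal process.} We define an auxiliary process that uses the true kernels and the vectors $h$. Each use of a model, on one block along one transcript, is \textit{stopped} at the first step at which (R2) fails or $J-\sum F_u\succeq\lambda I$ fails. Here $J$ has its initial value, and the sum runs from the start of the block through that step. This is decided before the step is drawn. From then to the end of the block, replace $(p_t,s_t)$ by $(P^a_t,0)$. If (R1) fails, set $h=0$ and $\Gamma=0$, and stop at once.

The ideal process is the attack with stopped models and three changes:
\begin{itemize}
\item real messages in $B_k$ are drawn from the tilt $p_{t,h}$ of $\mathcal M^a_k$;
\item each $g$ is drawn from $\N(Rh,R)$;
\item forgeries in $B_0$ are drawn from $p_{t,h}$.
\end{itemize}
The stopped models satisfy (R2) and the hypotheses of Lemma~\ref{lem:block} on every path. For either use of $\mathcal M^a_k$, the error in that lemma is at most $\epsilon_k=CL_k\sigma^3\lambda^{-3/2}$. By \eqref{e:sum},
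$$\sum_k\epsilon_k\le C\tau^{-1/2+3\kappa/4+3\delta}\le C\tau^{-1/9}.$$

\textit{Step 2: each ideal transcript is nearly nominal.} By symmetry, consider $Z^1$. We reveal $Z^2$ one block late. Let $\mathcal H_k$ be generated by $Z^1_{\le t_{k+1}}$ and $Z^2_{\le t_k}$. Let $b,J,h$ belong to $\mathcal M^2_k$, and note that $J$ and $h$ are $\mathcal H_k$-measurable.

Given everything drawn through time $t_k$, the two transcripts evolve independently during $B_k$. The block of $Z^2$ and the vector $b$ follow law (C), with the forgeries as companions. By Lemma~\ref{lem:block}, the law of $b$ given this past and the block of $Z^1$ is within $\epsilon_k$ of $\N(Jh,J)$. By convexity, the same holds given $\mathcal H_k$.

The evolution of $Z^1$ during $B_{k+1}$ depends on the past only through $\mathcal H_k$ and $b$. Given $\mathcal H_k$, its joint law with $b$ is therefore within $\epsilon_k$ of law (R), now with the real messages of side 1 as companions. A second use of Lemma~\ref{lem:block} gives the following fact.
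\begin{itemize}
\item[$(*)$] Given $\mathcal H_k$, the joint law of $b$ and of $Z^1$ on $B_{k+1}$ is within $2\epsilon_k$ of law (C) for that block.
\end{itemize}

After $\mathcal H_0$, generate the process in this order: $Z^1$ on $B_1$, $Z^2$ on $B_0$, $Z^1$ on $B_2$, $Z^2$ on $B_1$, and so on. Fix versions of the conditional kernels for the blocks of $Z^2$ in this order. Replace each kernel for a block of $Z^1$ by its version in (C). By $(*)$, this costs at most $2\sum_k\epsilon_k$.

Every message in $Z^1$ after $\tau$ is now drawn from a tilt. Replace each tilt by the true kernel. By (R2) and Lemma~\ref{lem:hel}, this costs at most $C\tau^{-1/4}$. In the resulting process, $Z^1$ has law $\PP$ exactly. Hence each ideal transcript is within $C\tau^{-1/9}$ of $\PP$. In particular, the event $G=\{Z^1,Z^2\in G_\tau\}$ has ideal probability at least $1-2\gamma(\tau)-C\tau^{-1/9}$.

\textit{Step 3: the real process is close to the ideal one.} On $G$, condition (R3) shows that every partial sum of $F_u$ over $B_k$ or $B_{k+1}$ is at most $L_{k+1}\Gamma+2n^{1-\kappa}I$. Since
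$$(L_{k+1}-L_k)\|\Gamma\|+2n^{1-\kappa}\le3n^{1-2\kappa/3+\delta}+2n^{1-\kappa}\le\lambda,$$
no model is stopped and the adversary never gives up. Condition (R3) also gives $R\preceq3\lambda I$.

Regard both processes as laws of the sequence of all messages and all vectors $g$. Lemma~\ref{lem:filter} identifies the kernels of the real messages. Along a path in $G$, the release kernels of the two processes coincide. The remaining kernels have these squared Hellinger distances:
\begin{itemize}
\item at most $n^{-3/2}$ for a real message;
\item at most $h^\top Rh/4\le n^{-\kappa/2+2\delta}$ for a vector $g$;
\item at most $C\tau^{-1+4\delta}$ for a forgery in $B_0$, by \eqref{e:tilt}.
\end{itemize}
By \eqref{e:sum}, their total is at most $x=C\tau^{-\kappa/6+2\delta}$, and $\sqrt x\le C\tau^{-\kappa/13}$. Apply Lemma~\ref{lem:hel} with $\mu$ the ideal law. Together with Step 2 and Lemma~\ref{lem:filter}, this proves the first claim.

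\textit{Step 4: the forgeries approach the informed ones.} Suppose (R1) holds for $\mathcal M^a_k$. Under law (C) on $B_{k+1}$, the stored vector after step $t$ equals $g+\sum_{u>t}s_u(y_u)$. The conditional means of these terms have total norm at most
$$CL_k\sigma^2|h|\le Cn^{1/2-\kappa/3+3\delta}.$$
The Burkholder and Doob inequalities, together with $\operatorname{tr}J\le3L_k\sigma^2$, bound the $L^{12}$ norm of the maximum of the centered part by $C\sigma\sqrt{L_k}\le Cn^{1/2-\kappa/6+\delta}$. Hence
\begin{equation}\label{e:b}
|b|\le n^{1/2-\kappa/12}\quad\text{throughout }B_{k+1},
\end{equation}
except with probability $Cn^{12\delta-\kappa}$. By $(*)$ and \eqref{e:sum}, the ideal probability that $G$ holds and \eqref{e:b} ever fails is at most $C\tau^{-\kappa/13}$.

In \eqref{e:release}, $dK\propto e^fdp_t$ with $f=s_t^\top J'^{-1}b-\frac12s_t^\top J'^{-1}s_t$. On $G$ we have $f^+\le|s_t||b|/\lambda$. Thus \eqref{e:tilt} and \eqref{e:b} give
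$$\Hel^2(K,p_t)\le C(\sigma^2|b|^2+\sigma^4)\lambda^{-2}\le Cn^{-1+5\kappa/6+2\delta}.$$
Also $\Hel^2(p_t,P^a_t)\le Cn^{-1+4\delta}$ by \eqref{e:tilt}, (R1) and (R2), and this covers $B_0$ as well. Since $t\le2n$, inequality \eqref{e:sever} follows. Lemma~\ref{lem:hel} transfers this event to the real process with a further loss of $\sqrt x$.
\end{proof}

\begin{remark}\label{rem:window}
The second claim expresses that the network is really split. Fix $t\ge\tau$ and substitute the informed adversary for the next $\lfloor t^{1-2\kappa}\rfloor$ steps. By Lemma~\ref{lem:hel}, the \textit{joint} law of both views up to the end of this window changes by at most $\epsilon(\tau)+2t^{-\kappa/2}$. In the substituted process the sides evolve independently throughout the window.
\end{remark}

\subsection{Networks That Admit the Attack}
\begin{definition}\label{def:smooth}
A network is \textit{smooth} if its kernels belong to a public family $P^a_{t,\vartheta}$, $\vartheta\in\R^r$, whose log-densities $\ell_t(\vartheta)$ with respect to $\vartheta$-free measures are $C^2$ near the true value $\theta$, and if the following hold $\PP$-almost surely for each side.
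\begin{itemize}
\item[(S1)] On a fixed ball around $\theta$, $|\nabla\ell_t|+\|\nabla^2\ell_t\|\le M_t(y)$ and $\int e^{M_t/\sigma_t}dP^a_{t,\vartheta}\le2$. Here $M_t$ and $\sigma_t\ge1$ may depend on the past transcript, and $\sigma_t=t^{o(1)}$.
\item[(S2)] A public estimator satisfies $|\hat\theta_n-\theta|\le n^{-1/2+o(1)}$.
\item[(S3)] The conditional Fisher information satisfies $\sum_{t\le n}F_t(\theta)=n\bar F+O(n^{1-\kappa'})$ for some deterministic $\bar F$ and $\kappa'>0$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:linear}
A network is \textit{linear Gaussian} if, for a public matrix $D$, its kernels take the following form in the variables $v_t=z_t-Dz_{t-1}$, where $z_0=0$:
$$v_t=\mu_t+\sum_{j=1}^{t-1}\Pi_{t,j}v_{t-j}+e_t,\qquad e_t\sim\N(0,\Sigma_t).$$
We require limits $\mu$, $\Pi_j$, $\Sigma\succ0$ and a number $\rho<1$ with $\|\Pi_j\|\le C\rho^j$ and
$$|\mu_t-\mu|+\|\Pi_{t,j}-\Pi_j\|+\|\Sigma_t-\Sigma\|\le C\rho^t,$$
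and that $\det(I-\sum_j\Pi_j\omega^j)\ne0$ for $|\omega|\le1$. Only $D$ and the message dimensions are public.
\end{definition}

With $D=0$, this is the Kalman innovations form of a stable linear time-invariant Gaussian network in which every cut message is sent with independent nonsingular noise, and each side is detectable from its messages and stabilizable from its process noise \cite{am}. The matrix $D$ removes the synchronous motion of a consensus network, as in Section~\ref{s:case}.

\begin{definition}\label{def:finite}
A network is \textit{finite-state} if the message alphabets are finite and each side has a hidden state $w$ in a finite set. Side $a$ sends $y$ with probability $E^a(y\mid w)>0$. After the pair $z$ of sent and received messages, it moves to $w'$ with probability $T^a(w'\mid w,z)>0$. Only the alphabets are public.
\end{definition}

This includes every finite-state quantized or event-triggered protocol, with any secret triggering rule, once each side suffers uniformly random message errors and state resets at some positive rate.

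\begin{theorem}\label{th:classes}
Each of these classes has a learning rule that uses only its public data and has the following property.
\begin{enumerate}
\item Every smooth network is $\kappa$-regular for all $\kappa<\min(\kappa',1/2)$.
\item Every linear Gaussian network and every finite-state network is $\kappa$-regular for all $\kappa<1/2$, and $\gamma(\tau)$ decays faster than every power of $\tau$.
\end{enumerate}
In the second case, Theorem~\ref{th:main} holds with $\epsilon(\tau)=O(\tau^{-\kappa/13})$, where the constant depends on the network and on $\kappa$.
\end{theorem}

\begin{proof}
In each case $G_\tau$ is the set of transcripts on which the bounds listed below hold for all $n\ge\tau$. It is taken empty when $\tau$ is below a threshold depending on the network. We call a bound \textit{typical} if its nominal failure probability is at most $Ce^{-c\log^2n}$. The notation $\tilde O$ hides powers of $\log n$, and $q=\lceil\log^2n\rceil$.

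\textit{Smooth networks.} Take $p_t=P^a_{t,\hat\theta_n}$, $s_t=\nabla\ell_t(\hat\theta_n)$, $\Gamma=n^{-1}\sum_{t\le n}F_t(\hat\theta_n)$ and $h=\theta-\hat\theta_n$. Fix $\kappa''\in(\kappa,\kappa')$ and a small $\eta>0$. The bounds defining $G_\tau$ are $\max_{t\le2n}\sigma_t\le n^\eta$, $|h|\le n^{-1/2+\eta}$, and an error of at most $n^{1-\kappa''}$ in (S3).

By Taylor's theorem, $dp_{t,h}\propto e^fdP^a_t$ with $|f|\le M_t|h|^2/2$. Hence \eqref{e:tilt} gives
\begin{equation}\label{e:taylor}
\Hel^2(P^a_t,p_{t,h})\le C\sigma_t^2|h|^4.
\end{equation}
Differentiating under the integral shows that $F_t(\vartheta)$ is Lipschitz with constant $C\sigma_t^3$. The sum in (R3) is therefore $O(n^{1-\kappa''}+n^{1/2+4\eta})$. Conditions (R1)--(R3) follow for small $\eta$.

\textit{Linear Gaussian networks.} Drive the stationary process with the limiting coefficients by the same standardized noise as $v_t$. The inverse of $I-\sum_j\Pi_j\omega^j$ has exponentially decaying coefficients. Gronwall's inequality then shows that the difference of the two processes is bounded in $L^2$, and substituting this bound back shows that it decays exponentially. The stationary process has spectral density between $cI$ and $CI$.

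Let $\phi_t=(1,v_{t-1},\dots,v_{t-q})$, a column vector. Its stationary second moment is at least $(c/q)I$. Typically, $|v_t|\le\log n$ for all $t\le2n$. By the Hanson--Wright inequality \cite{rv} and a union bound, the following is also typical. On every interval in $(n/2,2n]$, the sum of the products of any two coordinates of $(\phi_t,e_t)$ is within $\sqrt n\log n$ of its stationary mean.

Restrict now to the rows of side $a$, and put $\Theta=(\mu,\Pi_1,\dots,\Pi_q)$. For $n/2<t\le2n$, the true conditional mean and covariance of $v^a_t$ differ from $\Theta\phi_t$ and $\Sigma$ by less than any power of $1/n$. Least squares on $(n/2,n]$ therefore gives $\hat\Theta$ and a residual covariance $\hat\Sigma$ with errors $\tilde O(n^{-1/2})$. Let $p_t$ be the law under which $\xi=v^a_t-\hat\Theta\phi_t$ is $\N(0,\hat\Sigma)$. With matrices read as vectors, take
\begin{align*}
s_t&=\big(\xi\phi_t^\top,\ \xi\xi^\top-\hat\Sigma\big),\\
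h&=\big(\Sigma^{-1}(\Theta-\hat\Theta),\ \tfrac12(\hat\Sigma^{-1}-\Sigma^{-1})\big).
\end{align*}
Under $p_{t,h}$, the vector $v^a_t$ is exactly $\N(\Theta\phi_t,\Sigma)$. Since $r$ and $|\phi_t|$ are $\tilde O(1)$, conditions (R1) and (R2) hold. The matrix $F_t$ has two diagonal blocks: $\phi_t\phi_t^\top\otimes\hat\Sigma$, and one that does not depend on $t$. Let $\Gamma$ be its average over $(n/2,n]$. Then the sum in (R3) is $\tilde O(\sqrt n)$.

\textit{Finite-state networks.} The hidden parameters need not be identifiable, so we work with word probabilities. A \textit{positive model} is a family $M=(M_z)$ of entrywise positive square matrices whose sum is stochastic. With $\pi$ the stationary row vector of that sum, put $f_M(u)=\pi M_u\one$, where $M_u$ is the product along the word $u$. The nominal transcript is generated by a positive model from some initial distribution. Let $f$ denote its stationary word probabilities.

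The underlying chain is uniformly ergodic. For a function of $q$ consecutive letters bounded by $1$, the Doob martingale of its sum has increments $O(q)$. Azuma's inequality thus makes the following typical for any polynomially large fixed family of such functions: on every interval in $(n/2,2n]$, each sum is within $\sqrt n\log^3n$ of its stationary mean.

For $d\le N$, let $\mathcal C(N,d)$ be the compact set of positive models with at most $N$ states, entries at least $1/N$, and Hankel matrix $(f_M(uv))_{u,v}$ of rank at most $d$. A model \textit{fits} if it matches the empirical frequencies on $(n/2,n]$ of all words of length at most $\log\log n$ to within $n^{-1/2}\log^4n$. The rule picks a fitting model $\hat M$ from the lexicographically first class that has one, and a default model if none exists.

Typically every model with $f_M=f$ fits. By compactness, a class with no such model is separated from $f$ on finitely many words, so it has no fit for large $n$. Thus, for large $n$, the rule typically selects one fixed class, and its $d$ is the Hankel rank of $f$.

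Choose words $u_i,v_j$, with $u_1,v_1$ empty, such that $H=(f(u_iv_j))_{i,j\le d}$ is nonsingular. Put $A_z=(f(u_izv_j))_{i,j}H^{-1}$. Expanding Hankel rows in the basis of the rows $u_i$ gives the classical realization \cite{cp}
$$f(u)=\mathbf e_1^\top A_uH\mathbf e_1,$$
where $\mathbf e_1$ is the first unit vector. The corresponding matrices $\hat H,\hat A_z$ of $\hat M$ are within $\tilde O(n^{-1/2})$ of $H,A_z$.

Let $U$ have rows $\hat\pi\hat M_{u_i}$, and let $V=[\hat M_{v_1}\one,\dots,\hat M_{v_d}\one]\hat H^{-1}$. Both are bounded, and $UV=I$. Since $\hat M$ has Hankel rank $d$, we have $x\hat M_zV=xV\hat A_z$ for every $x$ in the span of the vectors $\hat\pi\hat M_u$. Define
$$M^*_z=\hat M_z+V(A_z-\hat A_z)U,\qquad\beta^*=VH\mathbf e_1.$$
The matrices $M^*_z$ preserve this span and satisfy $xM^*_zV=xVA_z$ on it. Hence $\hat\pi M^*_u\beta^*=f(u)$ for every word $u$. Also $h=(M^*-\hat M,\ \beta^*-\one)$ is $\tilde O(n^{-1/2})$. So the true law is represented by a small perturbation of the fitted matrices.

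For positive $\vartheta=(M,\beta)$, give the next pair $z$ probability proportional to $\hat\pi M_{uz}\beta$, where $u$ consists of the last $q$ letters. Take the marginal of side $a$. Let $p_t$ and $s_t$ be this kernel and its score at $\vartheta=(\hat M,\one)$. The kernel is a ratio of polynomials of degree $q+2$ with nonnegative coefficients, in variables bounded away from zero. Its first two logarithmic derivatives are therefore $O(q^2)$.

At $\vartheta=(M^*,\beta^*)$ this kernel is the stationary predictor from $q$ letters. By Birkhoff's contraction for products of positive matrices \cite{seneta}, it is within $C\rho^q$ of $P^a_t$ for some $\rho<1$. The argument for \eqref{e:taylor} now gives (R2). Finally, $F_t$ is a function of $\hat M$ and of the last $q$ letters, with bound and Lipschitz constant in $\hat M$ both $\tilde O(1)$. Let $\Gamma$ be its average over $(n/2,n]$, and apply the concentration bound to a $1/n$-net of the selected class. This gives (R1), and bounds the sum in (R3) by $\tilde O(\sqrt n)$.
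\end{proof}

\section{Event-Triggered Detection With Sparse Events}
The attack works because any two long conversations carry nearly the same information about the secret. A defender can prevent this by holding one sample for much longer than the entire past. The detector below combines this idea with the affine authentication tag of \cite{gms} and iterated hashing as in \cite{gn}.

\subsection{Detector Module}
Consider a link that carries one payload letter from a fixed finite alphabet per step. Its ends share a clock and a secret $\theta\sim\N(0,I_2)$, which is independent of everything else and used nowhere else. They also use an extra channel that carries one real number per step and does not affect the payload. The adversary controls both channels.

Fix $\epsilon\in(0,1)$, and put $\epsilon_k=\epsilon/(8k^2)$ and $n_1=2$. To \textit{hash} an $l$-bit string $x$ at event $k$, take the least prime $Q\ge l/\epsilon_k$ and a uniform seed $\alpha\in\mathbb F_Q$. The output is $(\alpha,\sum_ix_i\alpha^{i-1})$.

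At step $n_k+1$ the sender hashes its payload record through time $n_k$ and transmits the seed. At step $n_k+2$ it hashes the result with a new seed and transmits that seed. Number the possible final outputs $j=0,\dots,M_k-1$. The sender holds the value $m=2(k\bmod2)+j/M_k$ and transmits
\begin{equation}\label{e:tag}
\theta_1+m\theta_2+\nu_t,\qquad\nu_t\sim\N(0,1)\text{ independent},
\end{equation}
for the next $N_k=\lceil16M_k^2n_k/\epsilon_k^3\rceil$ steps. Put $n_{k+1}=n_k+2+N_k$.

The receiver computes $m'$ from its own record and the received seeds, reading an invalid seed as $0$. Let $\bar y$ be the mean of the $N_k$ received tags. It raises an alarm if the residual satisfies
\begin{equation}\label{e:res}
|\bar y-\theta_1-m'\theta_2|>\eta_k:=(\epsilon_kN_k)^{-1/2}.
\end{equation}

\begin{theorem}\label{th:defense}
Without an attack, the probability that this detector ever raises an alarm is at most $\epsilon$. Against any causal adversary who is not given $\theta$, the following holds with probability at least $1-\epsilon$ over $\theta$ and all other randomness: if the payload is first altered at time $\tau$, an alarm is raised by time $C\tau\log^{36}(2\tau)$. Here $C$ depends only on $\epsilon$ and the alphabet. As a family in $\theta$, the protocol has bounded Fisher information per step and satisfies (S1) and (S2), but not (S3).
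\end{theorem}

\begin{proof}
Chebyshev's inequality bounds the false alarm probability of test $k$ by $\epsilon_k$. Only the first alarm matters, so we may let the protocol continue without revealing any alarms.

Suppose the two records differ at time $n=n_k$. In each hashing round, both inputs are fixed before the seed is drawn. If the seed is altered, the outputs differ. Otherwise, distinct inputs collide only at a root of a nonzero polynomial of degree less than $l$. Thus $m=m'$ with probability at most $2\epsilon_k$.

Suppose $m\ne m'$, and give the adversary $U=\theta_1+m\theta_2$. The tags of this event reveal nothing more about $\theta$. The likelihood of the earlier data depends on $\theta$ only through at most $n$ tags, with held values $m_u\in[0,3)$. Given these data and $U$, the variable $\theta_2$ is therefore Gaussian with precision
$$1+m^2+\sum_u(m_u-m)^2\le19n.$$
Since $|m-m'|\ge1/M_k$, avoiding \eqref{e:res} requires $\theta_2$ to lie in an interval of length at most $2M_k\eta_k$ determined by the adversary's data. This has probability at most $4M_k\eta_k\sqrt n\le\epsilon_k$. As $\sum_k3\epsilon_k<\epsilon$, with probability at least $1-\epsilon$ every test on unequal records raises an alarm.

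We have $n_{k+1}\ge2n_k$, so $k\le\log_2n_k$. By Bertrand's postulate, the first hash has $O(\log n_k)$ bits and $M_k=O(\log^6n_k)$. Hence $n_{k+1}=O(n_k\log^{18}n_k)$. Applying this twice gives the detection time.

Condition (S1) holds with constant $\sigma_t$, and a tag has Fisher information $(1,m)^\top(1,m)$, of trace at most $10$. Consecutive held values differ by at least $1$, so the least squares design matrix at time $n$ has smallest eigenvalue $n^{1-o(1)}$. Nominally, the held values are independent of the tag noise. Gaussian tail bounds and the Borel--Cantelli lemma then give (S2). Finally, $N_k/n_k\to\infty$ and $m$ alternates between $[0,1)$ and $[2,3)$, so the average Fisher information has no limit.
\end{proof}

\begin{remark}
Under (S1) and (S2), simulating the estimate $\hat\theta_\tau$ costs $\tau^{-1+o(1)}$ per step in squared Hellinger distance. By Lemma~\ref{lem:hel}, this attack is $o(1)$-undetectable for $\tau^{1-x}$ steps, for every fixed $x>0$, in line with \cite{rangi}. The detection time in Theorem~\ref{th:defense} is thus optimal among such protocols up to a factor $\tau^{o(1)}$.
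\end{remark}

\begin{remark}
A vanishing event rate is not enough. Suppose that \eqref{e:tag} is used with bounded, nonconstant, independent and identically distributed values $m$, announced at the times $k^\beta$ for an integer $\beta\ge1$. Hoeffding's inequality gives (S3) for every $\kappa'<1/(2\beta)$, and (S1) and (S2) hold as above. Theorem~\ref{th:main} then applies to this family, however large $\beta$ is.
\end{remark}

\section{Case Study: Noisy Consensus}\label{s:case}
Consider scalar agents with
\begin{equation}\label{e:cons}
x_i(t+1)=\sum_jW_{ij}\big(x_j(t)+\nu_{ij}(t)\big)+w_i(t),
\end{equation}
where $W$ is row stochastic and irreducible with positive diagonal. A link of the cut carries $x_j(t)+\nu_{ij}(t)$, and $\nu_{ij}=0$ off the cut. The noises $w_i$, and $\nu_{ij}$ on the cut, are independent white Gaussian sequences with positive variances. The initial states are independent and Gaussian. Nominally, every difference $x_i-x_j$ has bounded variance.

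\begin{corollary}
Fix $0<\kappa<1/4$. Under Assumption~\ref{as:cut}, an adversary who knows none of the weights, the noise levels, the graph inside the sides or the number of agents has an $O(\tau^{-\kappa/13})$-undetectable attack on \eqref{e:cons}. On an event of probability $1-O(\tau^{-\kappa/13})$, for all agents $i,j$ on opposite sides,
$$|x_i(t)-x_j(t)|\,/\,t^{1/2-2\kappa}\to\infty\quad\text{in probability}.$$
\end{corollary}

\begin{proof}
The diagonal blocks of $W$ belonging to the two sides are Schur stable, so the Kalman predictors of the sides converge exponentially \cite{am}. Stack their limits as $\hat x(t+1)=A\hat x(t)+Bz_t$, with prediction $C_0\hat x(t)$. Then $A$ is Schur stable, $A+BC_0=W$ and $C_0\one=\one$. The function $\Pi(\omega)=\omega C_0(I-\omega A)^{-1}B$ satisfies $\Pi(1)\one=\one$ and
$$\det(I-\Pi(\omega))=\det(I-\omega W)/\det(I-\omega A).$$

Take $D=\one\mathbf e_1^\top$, so that $(I-\omega D)^{-1}=I+\omega D/(1-\omega)$. Then $(I-\Pi(\omega))(I-\omega D)^{-1}$ is analytic on a disc of radius greater than $1$. Its determinant has no zero for $|\omega|\le1$, since $W$ is primitive and $\det(I-\omega D)=1-\omega$. Rewriting the transient terms in the variables $v_t$ multiplies their bounds by at most $Ct$. Thus Definition~\ref{def:linear} holds, and Theorems~\ref{th:main} and~\ref{th:classes} apply.

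Let $E$ be the event on which \eqref{e:sever} always holds. For large $t$, substitute the informed adversary during the last $l=\lfloor t^{1-2\kappa}\rfloor$ steps before $t$. Each side, together with its virtual partner, then evolves with the matrix $W$, independently of the other side. The coefficient of $w_i(t-1-u)$ in $x_i(t)$ is $(W^u)_{ii}\ge c$. Given the past before the window, $x_i(t)-x_j(t)$ is therefore Gaussian with variance at least $cl$. It lies within $t^{1/2-3\kappa/2}$ of zero with probability at most $Ct^{-\kappa/2}$. On $E$, the squared Hellinger distances over the window sum to at most $Ct^{-\kappa}$. Lemma~\ref{lem:hel} gives, for the actual attack,
$$\Pr\big(E\cap\{|x_i(t)-x_j(t)|\le t^{1/2-3\kappa/2}\}\big)\le Ct^{-\kappa/2},$$
which proves the claim.
\end{proof}

\section{Conclusion}
In regular networks, an adversary who controls a cut needs no knowledge of the parameters to run a quasi-covert attack forever. The advantage of every detector on either side tends to zero with the listening time. For smooth families that can be estimated at the usual rate, a law of large numbers for the Fisher information, with any power rate, suffices for the attack. Without it, two secret parameters and sparse events can protect a finite-alphabet link indefinitely.

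The exponents are not optimized, the constants can be very large, and no claim of computational efficiency is made. The attack theorems do not cover secrets that are continually renewed \cite{moving}, secret gains acting on a drifting consensus value, or noise-free messages such as those of the deterministic detector in \cite{taheri}. It remains open which rates of averaging slower than every power still permit the attack.

\end{document}
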